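\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\hr}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Classical Capacities of Quantum Channels\\ that Dephase in an Unknown Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the compound channel that completely dephases every transmitted $d$-level system in one and the same unknown orthonormal basis. Its classical capacity, with arbitrarily entangled code words, is at least $\frac1d\log\frac{d^d}{d!}$ and exceeds this number by at most $14/d$ bits. It therefore tends to one nat as $d\to\infty$. If at least $17$ basis vectors are merged into a single measurement outcome, we obtain the capacity exactly. For an unknown \emph{real} basis, in contrast, the capacity is $\frac12\log d+O(1)$. The converse rests on a sharp uncertainty relation, proved for $d\ge18$: if $n$ systems in any joint state are all tested with the same uniformly random rank-one projection, the expected entropy of the outcome is at least $\frac nd\log d$.
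\end{abstract}

\section{Introduction}
This paper gives coding theorems for a quantum channel that destroys all coherence with respect to a fixed basis which the sender does not know. The question comes from the last section of the work of Bjelakovi\'c and Boche \cite{bb} on compound classical-quantum channels (cq-channels). They note that their theorem gives a regularized capacity formula for compound channels with quantum input, and they close with an example built from the cq-channels $a\mapsto U|e_a\rangle\langle e_a|U^*$. There the ignorance of the unitary $U$ costs nothing, because the sender addresses the vectors $Ue_a$ by their labels. We ask what remains when the sender has no such labels and must feed a quantum state into the channel
\begin{equation}\label{dephasing}
 \mathcal N_U(\rho)=\sum_{a=1}^d\langle Ue_a,\rho\, Ue_a\rangle\; U|e_a\rangle\langle e_a|U^* ,
\end{equation}
with the same unknown $U$ in every use.

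Each $\mathcal N_U$ has capacity $\log d$. For the compound channel, product code words achieve about $0.61$ bits when $d$ is large. Entangled code words can exploit the fact that the basis does not change. If the basis is known to be real, maximally entangled pairs achieve $\frac12\log d$. The number $\frac12\log d$ is also the best upper bound for the complex problem that we can extract from earlier uncertainty relations (see Section \ref{overview}). Thus even the order of growth has to be decided.

We show that the capacity is less than $2.05$ bits in every dimension and equals
\[ \log e-\frac{\log d}{2d}+O\Big(\frac1d\Big). \]
The lower bound comes from a simple code. The sender divides the channel uses into groups of size $d$, prepares the totally antisymmetric state on each group, and encodes the message in the choice of the groups. No entanglement across any number of uses can improve the rate of this code by more than $14/d$ bits. When $q\ge17$ of the $d$ outcomes in (\ref{dephasing}) are merged, the code attains the capacity exactly. We expect the same without merging, but do not prove it for $d\ge3$.

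The paper is arranged as follows. Section \ref{overview} collects the earlier results, and Section \ref{definitions} contains the definitions and the main theorem. Section \ref{test} is the core of the argument. There we prove the uncertainty relation for a rank-one test, by erasing responses at random and using the fact that tests along orthogonal vectors commute. The direct part and the weak converse follow in Section \ref{capacity}. Section \ref{variants} treats averaged channels, real bases, and the joint use of $\mathcal N_U$ with its complex conjugate. A computation with spherical harmonics is left to the Appendix.

\subsection{Notation}
We write $\hr=\cc^d$, $d\ge2$, with standard basis $e_1,\ldots,e_d$, and $[n]=\{1,\ldots,n\}$. Inner products are linear in the second argument. For a unit vector $u$ we put $P_u=|u\rangle\langle u|$ and $Q_u=\idn-P_u$. The symbols $\E_U$, $\E_u$ and $\E_{v\perp u}$ denote the uniform averages over the unitary group $\mathrm U(d)$, over the unit sphere of $\hr$, and over the unit sphere of $u^\perp$. In a tensor product, a subscript $j$ on a factor indicates the position on which it acts. The binary logarithm is $\log$, the natural one is $\ln$, and the Shannon entropy $H$ is measured in bits. Finally,
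\[ \varphi(k):=\log\frac{k^k}{k!}. \]

\section{Short Overview of Earlier Results}\label{overview}
We use two known theorems. The first is the coding theorem of \cite{bb}, for which Hayashi \cite{hayashi} gave another approach.

\begin{theorem}[Bjelakovi\'c and Boche \cite{bb}]\label{bb-theorem}
Let $\{W_t\}_{t\in T}$ be any family of cq-channels with a common finite input alphabet and a common finite-dimensional output space. Its compound capacity for the maximal error is $\max_p\inf_t\chi(p,W_t)$, where $\chi$ is the Holevo information and $p$ runs over the input distributions.
\end{theorem}

\begin{theorem}[Maassen and Uffink \cite{mu}]\label{mu-theorem}
Suppose that all inner products between the vectors of two orthonormal bases have modulus at most $c$. Then, in every state, the outcome entropies of the two measurements add up to at least $-2\log c$.
\end{theorem}

A pure state of one system, measured in a Haar random basis, has mean outcome entropy $(\frac12+\cdots+\frac1d)\log e$, see \cite{jrw}. With the formula for product code words in \cite{bb}, this gives the product state capacity $\log d-(\frac12+\cdots+\frac1d)\log e$ for the family (\ref{dephasing}). The limit is $(1-\gamma)\log e\approx0.61$, where $\gamma$ is Euler's constant. Strong uncertainty relations are also known for finitely many random bases \cite{hlsw,alpz}, recently with sharp constants \cite{abbg}. They concern generic bases of the whole space and do not apply to the tensor powers $U^{\otimes n}$ with $d$ fixed and $n\to\infty$.

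For tensor powers, Theorem \ref{mu-theorem} guarantees a mean entropy of $\frac12\log d$ per system. Schwonnek \cite{schwonnek} proved that the optimal relations for two bases are additive, and recorded G\"uhne's example that those for three bases are not. Two bases cannot give more than $\frac12\log d$. Ballester and Wehner \cite{bw} showed that this barrier can persist for many bases, because a maximally entangled pair has outcome entropy $\log d$ in every basis of the form $U\otimes\overline U$. An improvement must therefore distinguish $U^{\otimes 2n}$ from $U^{\otimes n}\otimes\overline U^{\otimes n}$, uniformly in $n$. We know of no earlier entropic uncertainty relation that does so.

Invariant states are a standard resource for communication without a shared reference frame. If the receiver can measure the rotated systems jointly, there is no asymptotic loss of rate \cite{brs}. That possibility is removed by the dephasing in (\ref{dephasing}). The antisymmetric state also underlies the simulation of $\overline U$ by $d-1$ uses of $U$ in \cite{msm}. Finally, Liebler and Zimmermann \cite{lz} found the vectors of smallest support in a Specht module. By their result, products of antisymmetric states have the fewest non-zero coordinates among the $\mathrm{SU}(d)$-invariant vectors. A lower bound on the support does not, however, give one on the Shannon entropy.

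\section{Dephasing in an Unknown Basis}\label{definitions}
For $U\in\mathrm U(d)$ and $1\le q\le d$ consider the projective measurement with outcomes $a\in\{q,\ldots,d\}$ given by
\[ E_{U,q}:=\sum_{b=1}^qP_{Ue_b},\qquad E_{U,a}:=P_{Ue_a}\quad(q<a\le d), \]
and the channel
\[ \mathcal N_{U,q}(\rho):=\sum_{a=q}^d\tr(\rho E_{U,a})\frac{E_{U,a}}{\tr E_{U,a}} . \]
The compound channel $\{\mathcal N_{U,q}\}_{U\in \mathrm U(d)}$ is denoted by $T_{d,q}$. The family (\ref{dephasing}) is $T_d:=T_{d,1}$.

A \emph{code} $\mathcal C_n=(\rho_i,b_i)_{i=1}^{M_n}$ consists of arbitrary states $\rho_i$ on $\hr^{\otimes n}$ and operators $b_i\ge0$ with $\sum_ib_i\le\idn$. Its average error on the branch $U$ is
\[ \eps(U,\mathcal C_n):=1-\frac1{M_n}\sum_i\tr\big(\mathcal N_{U,q}^{\otimes n}(\rho_i)b_i\big). \]
The \emph{capacity} $C(T_{d,q})$ is the supremum of $\liminf_n\frac1n\log M_n$ over all sequences of codes with $\sup_U\eps(U,\mathcal C_n)\to0$. The same definition applies to other families of channels. Our codes have vanishing maximal error, so the results hold for that criterion as well.

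Let $p_{U,\rho}$ be the distribution on $\{q,\ldots,d\}^n$ obtained by measuring every factor of a state $\rho$ on $\hr^{\otimes n}$. Different outcome words lead to output states with orthogonal supports. Hence the Holevo information of an ensemble $(\omega_i,\rho_i)$ at the output of $\mathcal N_{U,q}^{\otimes n}$ is
\begin{equation}\label{holevo}
 \chi_U=H(p_{U,\bar\rho})-\sum_i\omega_iH(p_{U,\rho_i}),\qquad \bar\rho=\sum_i\omega_i\rho_i .
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item For $17\le q\le d$,
\[ C(T_{d,q})=\frac{\varphi(d)-\varphi(q)}{d}. \]
\item For every $d\ge2$,
\[ \frac{\varphi(d)}d\le C(T_d)\le\frac{\varphi(d)+14}d\qquad\text{and}\qquad C(T_d)\le\frac12\log\min\{d,17\}. \]
In particular, $C(T_d)=\log e-\frac{\log d}{2d}+O(1/d)$ as $d\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are Theorem \ref{direct} and the upper bounds are Theorem \ref{converse}. The expansion follows from Stirling's formula.
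\end{proof}

\section{An Uncertainty Relation for a Rank-One Test}\label{test}
Given a state on $\hr^{\otimes n}$ and a unit vector $u$, measure $\{P_u,Q_u\}$ on every factor. Let $S\subset[n]$ be the set of positions with outcome $P_u$, and let $H_u(S)$ be its entropy for this fixed $u$. Put
\[ \theta:=\frac1{\sqrt{d!}}\sum_{\pi}\mathrm{sgn}(\pi)\,e_{\pi(1)}\otimes\cdots\otimes e_{\pi(d)}, \]
where $\pi$ runs over the permutations of $[d]$. Then $U^{\otimes d}\theta=\det(U)\theta$.

\begin{theorem}\label{rank-one}
Let $d\ge18$. For every $n$ and every state on $\hr^{\otimes n}$,
\[ \E_uH_u(S)\ge\frac nd\log d . \]
Equality holds for $n=md$ and the state vector $\theta^{\otimes m}$.
\end{theorem}

The proof has three steps. We first write the entropy as a sum of prediction losses, one for each position, and bound each loss from below by a quadratic expression in the predictor. A commutator identity then shows that a successful predictor must be sensitive to single responses at the other positions. The last step is a quadratic inequality that weighs these two facts against each other. We assume $d\ge18$ throughout this section.

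\subsection{Random Erasure of Responses}
Let $S$ be any random subset of $[n]$. For $0\le t\le1$ let $S_t$ arise from $S$ by retaining each element independently with probability $t$. For $0<t<1$, $i\in[n]$ and $B\subset[n]\setminus\{i\}$ set
\begin{equation}\label{ab}
 a_{i,B}(t):=\mathbb P(i\in S,\ S_t\setminus\{i\}=B),\qquad
 b_{i,B}(t):=\frac{\mathbb P(i\notin S,\ S_t\setminus\{i\}=B)}{1-t}.
\end{equation}
The next identity is a variant of the area theorem of coding theory \cite{mmu} and of the relations between information and estimation for Poisson channels \cite{aw}. We read $a\ln(1+b/a)$ as $0$ when $a=0$.

\begin{lemma}\label{thinning}
\[ H(S)\ln2=\sum_{i=1}^n\int_0^1\sum_Ba_{i,B}(t)\ln\Big(1+\frac{b_{i,B}(t)}{a_{i,B}(t)}\Big)\,dt . \]
\end{lemma}
\begin{proof}
We have $\mathbb P(S_t=B\cup\{i\})=t\,a_{i,B}$ and $\mathbb P(S_t=B)=(1-t)(a_{i,B}+b_{i,B})$. On $(0,1)$ each of these probabilities is either positive throughout or identically zero. Increasing only the retention probability of position $i$ moves mass from $B$ to $B\cup\{i\}$ at the rate $a_{i,B}$. By the chain rule,
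\[ \frac d{dt}H(S_t)\ln2=\sum_{i,B}a_{i,B}\ln\frac{(1-t)(a_{i,B}+b_{i,B})}{t\,a_{i,B}}
 =\sum_{i,B}a_{i,B}\ln\Big(1+\frac{b_{i,B}}{a_{i,B}}\Big)+\E|S|\,\ln\frac{1-t}t . \]
The last term integrates to zero. The function $H(S_t)$ is continuous on $[0,1]$, with $H(S_0)=0$ and $H(S_1)=H(S)$.
\end{proof}

\begin{lemma}\label{scalar}
Let $a,b\ge0$. Put $g=(d+7)a/(8a+b)$ if $a>0$, and $g=0$ otherwise. Then $0\le g\le(d+7)/8$ and
\[ d\,a\ln\Big(1+\frac ba\Big)-d\,a\ln d\ \ge\ a\big(8(g-1)^2-(d-1)(2g-1)\big)+b\,g^2 . \]
\end{lemma}
\begin{proof}
Both sides vanish for $a=0$, so by homogeneity we may take $a=1$. With $z=1+b\ge1$, the left side minus the right side is
\[ f(z)=d\ln\frac zd-(d+7)+\frac{(d+7)^2}{z+7},\qquad\text{and}\qquad f'(z)=\frac{(z-d)(dz-49)}{z(z+7)^2}. \]
Since $49/d<d$, the minimum over $z\ge1$ is attained at $z=1$ or at $z=d$. We have $f(d)=0$ and $f(1)=(d+7)(d-1)/8-d\ln d$. The last expression equals $53.125-52.026\ldots$ at $d=18$, and it increases for $d\ge18$.
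\end{proof}

\subsection{A Commutator Identity}
We single out position $1$ and write $\hr^{\otimes n}=\hr\otimes\mathcal K$. Let $\cL$ be the Hilbert space of square integrable functions $\beta$ from the unit sphere of $\hr$ to $\hr\otimes\mathcal K$ that depend on $u$ only through $P_u$, with $\|\beta\|^2=\E_u\|\beta(u)\|^2$. Vectors of $\hr\otimes\mathcal K$ are regarded as constant functions. On $\cL$ we have the complementary orthogonal projections
\[ (P\beta)(u):=(P_u)_1\beta(u),\qquad (Q\beta)(u):=(Q_u)_1\beta(u). \]
Let $(X_l)$ be a Hilbert--Schmidt orthonormal basis of the real space of anti-Hermitian operators on $\hr$. It satisfies
\begin{equation}\label{completeness}
 \sum_l\langle u,X_lv\rangle X_l=-|v\rangle\langle u| .
\end{equation}
For anti-Hermitian $X$ write $(L_Xf)(u)=\frac d{ds}f(e^{sX}u)|_{s=0}$. On those $\beta\in\cL$ that are polynomials in $u$ and $\bar u$ we define
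\[ \Omega\beta:=\sum_l(X_l)_1L_{X_l}\beta,\qquad(\mathcal R\beta)(u):=\E_{v\perp u}\beta(v),\qquad\Lambda:=(d-1)\mathcal R\Omega . \]
The Radon transform $\mathcal R$ strongly damps harmonics of high degree. Klartag and Regev \cite{kr} used this effect on the real sphere in communication complexity. Here it leaves only two subspaces that need close attention.

\begin{lemma}\label{spectrum}
The operator $\Lambda$ extends to a bounded self-adjoint operator on $\cL$. There is an orthogonal decomposition $\cL=\cL_0\oplus\cL_1\oplus\cM_1\oplus\cL'$ into subspaces invariant under $P$ and $\Lambda$, with the following properties.
\begin{enumerate}
\item For $k=0,1$ the elements $\beta\in\cL_k$ correspond linearly to pairs $(x,y)$ of vectors in a Hilbert space, so that
\[ \|P\beta\|^2=\alpha_k\|x\|^2,\qquad\|Q\beta\|^2=\|y\|^2,\qquad\text{where }\alpha_0=\frac1{d-1},\quad\alpha_1=\frac2d . \]
\item On $\cL_0$ we have $\langle\beta,\Lambda\beta\rangle=\|x-y\|^2$. The constant functions lie in $\cL_0$ and have $x=y$.
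\item On $\cL_1$ we have $\langle\beta,\Lambda\beta\rangle=-\alpha_1\|x\|^2-\|y\|^2-\alpha_1\|x-y\|^2$.
\item On $\cM_1$ the operator $\Lambda$ is the identity, and on $\cL'$ it has norm at most $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Fix a unit vector $\psi\in\hr^{\otimes n}$. A \emph{predictor} is a bounded measurable real function $F(u,B)$ of a unit vector $u$ and a set $B\subset\{2,\ldots,n\}$, depending on $u$ only through $P_u$. It defines the Hermitian operator
\[ \hat F(u):=\sum_BF(u,B)\bigotimes_{j\in B}(P_u)_j\bigotimes_{j\ge2,\ j\notin B}(Q_u)_j \]
on $\mathcal K$. For $j\ge2$ let $D_j(u)$ be the operator built in the same way, on the positions other than $1$ and $j$, from the differences $F(u,B\cup\{j\})-F(u,B)$. Then $\hat F(u)-(P_u)_j\otimes D_j(u)$ acts trivially on position $j$. We set
\[ \beta_F(u):=\hat F(u)\psi,\qquad \xi_F(u,v):=\sqrt{d-1}\,\Big(\langle v|_1\langle u|_j\,D_j(u)\psi\Big)_{j=2}^n\quad(u\perp v). \]
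Both depend linearly on $F$. The first is an element of $\cL$. The second lies in the $L^2$ space over uniformly distributed orthonormal pairs, with values in a direct sum over $j$. On that space $(J\xi)(u,v):=\xi(v,u)$ is a self-adjoint unitary. Write $S'=S\setminus\{1\}$. Since $(d-1)\E_{v\perp u}P_v=Q_u$,
\begin{equation}\label{dirichlet}
 \|\xi_F\|^2=\E_u\,\E\Big[1_{\{1\notin S\}}\sum_{j\in S'}\big(F(u,S')-F(u,S'\setminus\{j\})\big)^2\Big],
\end{equation}
where the inner expectation refers to the test along $u$ in the state $\psi$.

\begin{lemma}\label{commutator}
Every predictor satisfies $\langle\beta_F,\Lambda\beta_F\rangle=-\langle\xi_F,J\xi_F\rangle$.
\end{lemma}
\begin{proof}
Both sides are continuous with respect to the $L^2$ norms of the functions $F(\cdot,B)$. We may therefore assume that these are polynomials.

Let $u\perp v$. Then $P_u$ and $P_v$ commute, and so do all operators built as above from $u$ and from $v$. By the product rule,
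\[ (L_X\hat F)(v)=\widehat{L_XF}(v)+\sum_j[X,P_v]_j\otimes D_j(v). \]
The first summand commutes with $\hat F(u)$. Since $[P_u,[X,P_v]]=P_uXP_v+P_vXP_u$, we obtain
\[ [\hat F(u),(L_X\hat F)(v)]=\sum_j(P_uXP_v+P_vXP_u)_j\otimes D_j(u)D_j(v). \]
Now $X_l$ is anti-Hermitian, while $\hat F(u)$ and $(L_{X_l}\hat F)(v)$ are Hermitian and do not act on position $1$. Together with (\ref{completeness}) this gives
\begin{align*}
 2\re\langle\beta_F(u),(\Omega\beta_F)(v)\rangle
 &=\sum_l\big\langle\psi,(X_l)_1\otimes[\hat F(u),(L_{X_l}\hat F)(v)]\,\psi\big\rangle\\
 &=-2\re\sum_j\big\langle\psi,|v\rangle\langle u|_1\otimes|u\rangle\langle v|_j\otimes D_j(u)D_j(v)\,\psi\big\rangle\\
 &=-\frac2{d-1}\re\langle\xi_F(u,v),\xi_F(v,u)\rangle .
\end{align*}
Average over $(u,v)$ and use that $\Lambda$ and $J$ are self-adjoint.
\end{proof}

\begin{remark}
This is the step that distinguishes $U$ from $\overline U$. If position $j$ were tested along $\bar u$, the factor $|u\rangle\langle v|_j$ would become $-|\bar v\rangle\langle\bar u|_j$. The vector $\langle u|_1\langle\bar u|_jD_j(u)\psi$ would then appear in place of $\langle v|_1\langle u|_jD_j(u)\psi$. It does not involve $v$, so the factor $1/(d-1)$ that leads to (\ref{dirichlet}) would be lost.
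\end{remark}

\subsection{A Quadratic Inequality}
We will have one predictor for each retention probability $t$. They are coupled by the operator
\[ (Kf)(t):=\frac{w(t)}\mu\int_0^1w(s)f(s)\,ds-\nu f(t),\qquad\nu:=\frac8{d+7},\quad w(t):=1+\nu t,\quad\mu:=\int_0^1t\,w(t)\,dt=\frac12+\frac\nu3 . \]
It acts on square integrable functions on $(0,1)$ with values in any Hilbert space. We write $K[f]=\langle f,Kf\rangle$.

\begin{lemma}\label{kernel}
The operator $K$ maps the function $t\mapsto t$ to the constant $1$, and $-\nu\le K\le2$. Moreover,
\begin{align}
 |K[f]|&\le\int_0^1\frac{\|f(t)\|^2}t\,dt,\label{k1}\\
 \Big(1+\frac3d\Big)\big(K[f]+\nu\|f\|^2\big)&\le\int_0^1\Big(\frac1{1-t}+\nu\Big)\|f(t)\|^2\,dt.\label{k2}
\end{align}
\end{lemma}
\begin{proof}
The first assertion is immediate. The spectrum of $K$ consists of $-\nu$ and $\mu^{-1}\int w^2-\nu=(1+\nu/2)/\mu\le2$. By the Cauchy--Schwarz inequality,
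\[ K[f]+\nu\|f\|^2=\frac1\mu\Big\|\int_0^1wf\Big\|^2\le\int_0^1\frac{w(t)}t\|f(t)\|^2\,dt=\int_0^1\Big(\frac1t+\nu\Big)\|f(t)\|^2\,dt . \]
Together with $K\ge-\nu\ge-1$ this proves (\ref{k1}).

For (\ref{k2}) put $s=1-t$. From $w=(1+\nu s)+\nu(t-s)$ we get
\[ \int_0^1\frac{s\,w^2}{1+\nu s}\,dt=\int_0^1s\Big(1+\nu(2t-s)+\frac{\nu^2(t-s)^2}{1+\nu s}\Big)dt\le\frac12+\frac{\nu^2}6 . \]
By the Cauchy--Schwarz inequality with the weight $1/s+\nu$, it now suffices that $(1+3/d)(3+\nu^2)\le3+2\nu$. This is equivalent to $7d^2-78d-633\ge0$, which holds for $d\ge18$.
\end{proof}

\begin{lemma}\label{positivity}
For every $\psi\in\hr\otimes\mathcal K$ and every square integrable family $\beta=(\beta_t)_{0<t<1}$ in $\cL$, the quantity
\[ \mathcal E(\beta):=\int_0^1\Big(8\|P(\beta_t-\psi)\|^2-(d-1)\big(2\re\langle\psi,P\beta_t\rangle-\|P\psi\|^2\big)+\frac{\|Q\beta_t\|^2}{1-t}\Big)dt \]
satisfies $\mathcal E(\beta)+\langle\beta,(K\otimes\Lambda)\beta\rangle\ge0$.
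\end{lemma}
\begin{proof}
We may assume that $\mathcal E(\beta)$ is finite. The expression splits into four contributions, one from each subspace in Lemma \ref{spectrum}. The vector $\psi$ enters only the first.

\emph{The subspace $\cL_0$.} Let $\psi$ have the coordinates $(z,z)$. The contribution is
\[ \int_0^1\Big(8\alpha_0\|x_t-z\|^2-2\re\langle z,x_t\rangle+\|z\|^2+\frac{\|y_t\|^2}{1-t}\Big)dt+K[x-y]. \]
Substitute $x_t=z+x'_t$ and $y_t=(1-t)z+y'_t$. Since $K$ maps $t$ to $1$,
\[ K[x-y]=\tfrac12\|z\|^2+2\re\int_0^1\langle z,x'_t-y'_t\rangle\,dt+K[x'-y']. \]
All terms containing $z$ cancel, and what remains is
\[ 8\alpha_0\|x'\|^2+\int_0^1\frac{\|y'_t\|^2}{1-t}\,dt+K[x'-y']\ \ge\ 8\alpha_0\|x'\|^2+\|y'\|^2-\nu\|x'-y'\|^2 . \]
This is non-negative by the Cauchy--Schwarz inequality, because $1/(8\alpha_0)+1=1/\nu$.

\emph{The subspace $\cL_1$.} Write $\alpha=\alpha_1=2/d$ and $Y=\int_0^1\|y_t\|^2(1-t)^{-1}dt$. Using $K\le2$ and then completing the square in $x$, we bound the contribution by
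\begin{align*}
 8\alpha\|x\|^2+Y-\alpha K[x]-K[y]-\alpha K[x-y]
 &\ge4\alpha\|x\|^2+2\alpha\re\langle x,Ky\rangle+Y-(1+\alpha)K[y]\\
 &\ge Y-\Big\langle y,\Big((1+\alpha)K+\frac\alpha4K^2\Big)y\Big\rangle .
\end{align*}
For $-\nu\le\kappa\le2$ we have
\[ (1+\alpha)\kappa+\frac\alpha4\kappa^2\le\Big(1+\frac{3\alpha}2\Big)(\kappa+\nu)-\nu , \]
since the left side is convex in $\kappa$ and the inequality holds at both endpoints. As $3\alpha/2=3/d$, inequality (\ref{k2}) shows that the contribution is non-negative.

\emph{The subspaces $\cM_1$ and $\cL'$.} Here the contribution to $\mathcal E$ is at least the squared norm of the component of $\beta$. On $\cM_1$ we have $K\otimes\Lambda\ge-\nu\ge-1$. On $\cL'$ we have $\|K\otimes\Lambda\|\le2\cdot\frac12=1$.
\end{proof}

\subsection{Proof of Theorem \ref{rank-one}}
In the state $\theta^{\otimes m}$, and for every $u$, the set $S$ contains exactly one element of each of the $m$ groups. These elements are independent and uniform, so $H_u(S)=m\log d$.

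For the inequality we may assume, by concavity of the entropy, that the state is given by a vector $\psi$. The quantities (\ref{ab}) now depend on $u$. By Lemma \ref{thinning} it is enough to show, for each $i$, that
\begin{equation}\label{goal}
 \Delta_i:=d\int_0^1\E_u\sum_Ba_{i,B}\ln\Big(1+\frac{b_{i,B}}{a_{i,B}}\Big)dt-\ln d\ \ge\ 0 .
\end{equation}
After relabelling the positions we have $i=1$.

Let $g_t(u,B)$ be the number that Lemma \ref{scalar} associates with $a_{1,B}(t)$ and $b_{1,B}(t)$. Write $g$ for the random variable $g_t(u,S_t\setminus\{1\})$. Since $\E_u\sum_Ba_{1,B}=1/d$, that lemma yields
\begin{equation}\label{step1}
 \Delta_1\ge\int_0^1\E_u\,\E\Big[1_{\{1\in S\}}\big(8(g-1)^2-(d-1)(2g-1)\big)+1_{\{1\notin S\}}\frac{g^2}{1-t}\Big]dt .
\end{equation}
Define the predictor $F_t(u,B):=\E\,g_t(u,B_t)$, where $B_t$ arises from the fixed set $B$ by retaining each element with probability $t$.

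Fix $u$, $t$ and $S$. Then $g$ has mean $F_t(u,S')$. The variables $\zeta_j=(1_{\{j\in S_t\}}-t)/\sqrt{t(1-t)}$, $j\in S'$, are centered and orthonormal. Let $\delta_j$ be the mean of $g$ given $j\in S_t$ minus its mean given $j\notin S_t$. Then
\[ \E[g\zeta_j\mid S]=\sqrt{t(1-t)}\,\delta_j,\qquad F_t(u,S')-F_t(u,S'\setminus\{j\})=t\,\delta_j . \]
Bessel's inequality therefore gives
\[ \E[g^2\mid S]\ge F_t(u,S')^2+\frac{1-t}t\sum_{j\in S'}\big(F_t(u,S')-F_t(u,S'\setminus\{j\})\big)^2 . \]
In (\ref{step1}) we use this bound on the event $1\notin S$, and Jensen's inequality on the event $1\in S$. With $\beta_t=\beta_{F_t}$ and $\xi_t=\xi_{F_t}$, and in view of (\ref{dirichlet}), the result is
\begin{equation}\label{step2}
 \Delta_1\ge\mathcal E(\beta)+\int_0^1\frac{\|\xi_t\|^2}t\,dt .
\end{equation}
The predictors $F_t$ are uniformly bounded, so the families $\beta$ and $\xi$ are square integrable.

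Apply Lemma \ref{commutator} to each $F_t$ and to the predictor $\int_0^1w(t)F_t\,dt$. With $\xi^\pm=\frac12(\xi\pm J\xi)$ we obtain
\[ \langle\beta,(K\otimes\Lambda)\beta\rangle=-\langle\xi,(K\otimes J)\xi\rangle=K[\xi^-]-K[\xi^+]\le\int_0^1\frac{\|\xi_t\|^2}t\,dt , \]
where the last step is (\ref{k1}). Inserting this into (\ref{step2}) and applying Lemma \ref{positivity} proves (\ref{goal}).\qed

\section{Capacity of the Compound Channel}\label{capacity}
We first pass from a single test to the whole measurement. Define
\[ \eta_{d,q}:=\inf_{n\ge1}\ \inf_\rho\ \frac1n\E_UH(p_{U,\rho}), \]
where $\rho$ runs over all states on $(\cc^d)^{\otimes n}$.

\begin{theorem}\label{uncertainty}
For $17\le q\le d$ we have $\eta_{d,q}=\frac1d\log\frac{d!}{q!}$. For every $d\ge2$, with $d_0=\min\{d,17\}$,
\[ \frac1d\Big(\log\frac{d!}{d_0!}+\frac{d_0}2\log d_0\Big)\le\eta_{d,1}\le\frac1d\log d!\,. \]
\end{theorem}
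\begin{proof}
For every $U$, the outcome in the state $\theta$ is uniform on the $d!/q!$ words that contain the letter $q$ exactly $q$ times and every other letter once. This gives both upper bounds.

For the lower bounds we show that
\begin{equation}\label{recursion}
 d\,\eta_{d,q}\ge\log d+(d-1)\,\eta_{d-1,q}\qquad(d\ge18,\ q<d).
\end{equation}
Put $u=Ue_d$ and let $S$ be the set of positions with outcome $d$. Then $H(p_{U,\rho})$ is the sum of $H_u(S)$ and the conditional entropy of the other outcomes given $S$. The mean of the first term is at least $\frac nd\log d$ by Theorem \ref{rank-one}.

Given $u$ and $S$, the positions outside $S$ are in a state on $(u^\perp)^{\otimes(n-|S|)}$ that does not depend on $Ue_1,\ldots,Ue_{d-1}$. These vectors form a Haar random basis of $u^\perp$, conditionally independent of $S$ given $u$. The mean of the second term is therefore at least
\[ \eta_{d-1,q}\,\E_u\E(n-|S|)=\eta_{d-1,q}\,n\,\frac{d-1}d . \]
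This proves (\ref{recursion}).

For $q\ge17$ we iterate (\ref{recursion}) down to $\eta_{q,q}=0$. For $q=1$ we iterate down to dimension $d_0$ and use $\eta_{d_0,1}\ge\frac12\log d_0$. To see the latter, let $V$ be the Fourier matrix in that dimension. Both $U$ and $UV$ are Haar distributed, and Theorem \ref{mu-theorem} applies to their $n$-th tensor powers with $c=d_0^{-n/2}$.
\end{proof}

\subsection{The Direct Part of the Coding Theorem}
\begin{theorem}[Direct Part]\label{direct}
For all $1\le q\le d$ we have $C(T_{d,q})\ge(\varphi(d)-\varphi(q))/d$.
\end{theorem}
\begin{proof}
Let $n=md$. For a permutation $\sigma$ of $[n]$ let $\rho_\sigma$ be the state obtained from $\theta^{\otimes m}$ by permuting the positions. We give all $\sigma$ the same weight.

For every $U$, the distribution $p_{U,\rho_\sigma}$ is uniform on a set of $(d!/q!)^m$ words. Each of these words contains the letter $q$ exactly $mq$ times and every other letter $m$ times. The average over $\sigma$ is permutation invariant, so it is uniform on all words of this type. By (\ref{holevo}),
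\[ \chi_U=\log\frac{n!}{(mq)!\,(m!)^{d-q}}-m\log\frac{d!}{q!}\qquad\text{for all }U . \]
We apply Theorem \ref{bb-theorem} to the cq-channels $\sigma\mapsto\mathcal N_{U,q}^{\otimes n}(\rho_\sigma)$, ignoring fewer than $n$ uses when the block length is not a multiple of $n$. It shows that the rate $\chi_U/n$ is achievable. As $m\to\infty$, this rate tends to
\[ \log d-\frac qd\log q-\frac1d\log\frac{d!}{q!}=\frac{\varphi(d)-\varphi(q)}d .\qedhere \]
\end{proof}

\subsection{The Weak Converse}
\begin{theorem}[Weak Converse]\label{converse}
Let $(\mathcal C_n)$ be a sequence of codes for $T_{d,q}$ with $\E_U\eps(U,\mathcal C_n)\to0$, and let $R=\limsup_n\frac1n\log M_n$. If $q\ge17$, then $R\le(\varphi(d)-\varphi(q))/d$. If $q=1$, then $R\le(\varphi(d)+14)/d$ and $R\le\frac12\log\min\{d,17\}$.
\end{theorem}
\begin{proof}
Let $\chi_U$ be the Holevo information of the uniform ensemble of code words. Fano's inequality and Holevo's bound give
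\begin{equation}\label{fano}
 (1-\eps(U,\mathcal C_n))\log M_n\le\chi_U+1 .
\end{equation}
The Haar average of each one-letter marginal of $p_{U,\bar\rho}$ is $(\frac qd,\frac1d,\ldots,\frac1d)$. By subadditivity and concavity of the entropy, $\E_UH(p_{U,\bar\rho})\le n(\log d-\frac qd\log q)$. Averaging (\ref{fano}) over $U$ and using (\ref{holevo}), we find
\[ R\le\log d-\frac qd\log q-\eta_{d,q}. \]
For $q\ge17$ the claim now follows from Theorem \ref{uncertainty}.

For $q=1$ that theorem gives
\[ d\,R\le\varphi(d)+\log d_0!-\frac{d_0}2\log d_0=\varphi(d)-\varphi(d_0)+\frac{d_0}2\log d_0 . \]
The function $\log k!-\frac k2\log k$ is non-decreasing in $k$, because $(1+1/k)^k\le k+1$. Its value at $k=17$ is $13.59\ldots$, which proves the first bound. The second is immediate for $d\le17$. For $d>17$ it follows from $\varphi(k+1)-\varphi(k)=k\log(1+1/k)\le\log e<\frac12\log17$.
\end{proof}

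\begin{remark}
Inequality (\ref{fano}) remains true if the decoder depends on $U$. Theorem \ref{main} therefore also holds when the receiver knows the basis, or receives the classical outcomes directly.
\end{remark}

\section{Averaged, Real and Conjugate Channels}\label{variants}
Let $\tau$ be a Borel probability measure on $\mathrm U(d)$. As in \cite{bb}, the \emph{averaged channel} is the sequence of maps $\int\mathcal N_{U,q}^{\otimes n}\,\tau(dU)$. Its capacity is defined by requiring $\int\eps(U,\mathcal C_n)\,\tau(dU)\to0$.

\begin{theorem}
If the Haar measure is absolutely continuous with respect to $\tau$, then all statements of Theorem \ref{main} hold for the averaged channel.
\end{theorem}
\begin{proof}
Reliable codes for the compound channel are reliable for the averaged channel. Conversely, suppose that $\eps(\cdot,\mathcal C_n)\to0$ in $L^1(\tau)$. Then it tends to zero in $\tau$-measure, and hence in Haar measure. Since it is bounded, $\E_U\eps(U,\mathcal C_n)\to0$, and Theorem \ref{converse} applies.
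\end{proof}

Complex conjugation changes the order of growth. The next result is a coding version of the observation of Ballester and Wehner \cite{bw}. The pairing of a channel with its conjugate is also familiar from additivity problems \cite{hw}.

\begin{theorem}\label{real}
For every $d\ge2$,
\[ C\big(\{\mathcal N_U\otimes\mathcal N_{\overline U}\}_{U\in\mathrm U(d)}\big)=\log d,\qquad
 \tfrac12\log d\le C\big(\{\mathcal N_U\}_{U\in\mathrm O(d)}\big)\le\tfrac12\log(2d). \]
\end{theorem}
\begin{proof}
The vector $\Phi=d^{-1/2}\sum_ae_a\otimes e_a$ is invariant under $U\otimes\overline U$. Take $m$ copies of it and permute their second halves by a uniformly random permutation $\sigma$. For every $U$ the outcome is $(x,\sigma x)$, where $x$ is uniform on $[d]^m$ and independent of $\sigma$. The Holevo information is the expected logarithm of the size of the type class of $x$, which is $m\log d-o(m)$. Theorem \ref{bb-theorem} gives both lower bounds, since $\overline U=U$ for real $U$.

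For the upper bounds we average (\ref{fano}) over the two branches $U=\idn$ and $U=V$, and apply Theorem \ref{mu-theorem} to each code word. For the conjugate pair let $V$ be the Fourier matrix. The entries of $V\otimes\overline V$ have modulus $1/d$, so the rate is at most $2\log d-\log d$. For real bases take the orthogonal matrix $V_{ab}=d^{-1/2}(\cos\frac{2\pi ab}d+\sin\frac{2\pi ab}d)$. Its entries have modulus at most $\sqrt{2/d}$, so the rate is at most $\log d-\frac12\log\frac d2$.
\end{proof}

\section{Conclusion}
We have found the classical capacity of dephasing in an unknown basis to within $14/d$ bits, and exactly when at least $17$ outcomes are merged. As $d\to\infty$, product code words carry $1-\gamma$ nats per use and entangled code words carry one nat.

Theorems \ref{main} and \ref{real} together give the following example. Consider two lines that dephase in the bases $U$ and $\overline U$, with the same unknown $U$. Each line on its own is the compound channel $T_d$ and carries less than $2.05$ bits, however its uses are entangled with one another. The two lines together carry $\log d$ bits. If both lines dephase in the basis $U$, they carry less than $4.1$ bits together.

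We conjecture that $C(T_d)=\frac1d\log\frac{d^d}{d!}$ for every $d$. For $d=2$ this is contained in Theorem \ref{main}, and the value is $\frac12$. By the proof of (\ref{recursion}), the general case would follow from Theorem \ref{rank-one} in the dimensions $3\le d\le17$. Our estimates do not cover them, and this is the only source of the term $14/d$.

\appendix[Proof of Lemma \ref{spectrum}]
All operators in question act trivially on $\mathcal K$, so we may take $\mathcal K=\cc$. The group $\mathrm U(d)$ acts on $\cL$ by $(U\beta)(u)=U\beta(U^{-1}u)$. This action commutes with $P$, $\Omega$ and $\mathcal R$.

Let $\mathcal P_k$ be the space of harmonic polynomials that are homogeneous of degree $k$ in $u$ and of degree $k$ in $\bar u$, restricted to the sphere. It is irreducible with highest weight $(k,0,\ldots,0,-k)$, and $\cL=\bigoplus_{k\ge0}\mathcal P_k\otimes\hr$, see \cite[Ch.~12]{rudin}. By Schur's lemma $\mathcal R$ acts on $\mathcal P_k$ as a scalar $r_k$. The average of $P_v^{\otimes k}$ over $v\perp u$ is the normalized projection onto the $k$-th symmetric power of $u^\perp$. Hence $\E_{v\perp u}(\bar v_1v_d)^k=\binom{k+d-2}k^{-1}\langle e_d,Q_ue_1\rangle^k$, which gives
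\[ r_k=(-1)^k\binom{k+d-2}k^{-1},\qquad r_{k+1}=-\alpha_kr_k,\qquad\alpha_k:=\frac{k+1}{k+d-1}. \]

The operator $\Omega$ preserves each $\mathcal P_k\otimes\hr$. It is symmetric there, because $X_l$ and $L_{X_l}$ are commuting skew-symmetric operators. We have $L_X=\sum_{a,b}X_{ab}(u_b\,\partial/\partial u_a-\bar u_a\,\partial/\partial\bar u_b)$, so (\ref{completeness}) yields
\begin{equation}\label{omega}
 (\Omega\beta)_b=\sum_a\Big(\bar u_a\frac{\partial\beta_a}{\partial\bar u_b}-u_b\frac{\partial\beta_a}{\partial u_a}\Big).
\end{equation}

Put $\lambda_k=(k+1,0,\ldots,0,-k)$ and $\lambda'_k=(k,1,0,\ldots,0,-k)$. The space $\mathcal P_0\otimes\hr$ of constant functions is irreducible with highest weight $\lambda_0$. For $k\ge1$, Pieri's rule \cite{fh} splits $\mathcal P_k\otimes\hr$ into three irreducible summands, with highest weights $\lambda_k$, $\lambda'_k$ and $\lambda_{k-1}$. Let $\cL_k$ and $\cM_k$ be the isotypic components of $\cL$ belonging to $\lambda_k$ and $\lambda'_k$. They have multiplicities two and one, and they are invariant under $P$, $\Omega$ and $\mathcal R$. It suffices to compute these operators on highest weight vectors.

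For $\cM_k$ a highest weight vector is $\bar u_1^{k-1}u_d^k(\bar u_1e_2-\bar u_2e_1)$. It satisfies $\sum_a\bar u_a\beta_a=0$ and $\sum_a\partial\beta_a/\partial u_a=0$. Thus (\ref{omega}) gives $\Omega=-1$, and
\begin{equation}\label{eig-m}
 \Lambda=-(d-1)r_k\quad\text{on }\cM_k .
\end{equation}

For $\cL_k$ the highest weight space is spanned by $f_k=(\bar u_1u_d)^ke_1\in\mathcal P_k\otimes\hr$ and $Pf_k=\bar u_1^{k+1}u_d^k\,u$. By (\ref{omega}),
\[ \Omega f_k=kf_k,\qquad\Omega Pf_k=(k+1)f_k-(k+d)Pf_k . \]
The second eigenvalue of $\Omega$ on this plane is therefore $-(k+d)$. Its eigenvector is orthogonal to $f_k$, so it is the highest weight vector in $\mathcal P_{k+1}\otimes\hr$. Hence $\Lambda$ has the eigenvalues
\begin{equation}\label{eig-l}
 (d-1)k\,r_k\qquad\text{and}\qquad-(d-1)(k+d)\,r_{k+1}=(d-1)(k+1+\alpha_k)\,r_k
\end{equation}
on $f_k$ and on its orthogonal complement in the plane.

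The moment formula $\E_u|u_1|^{2i}|u_d|^{2j}=i!\,j!\,(d-1)!/(d-1+i+j)!$ shows that $\|Pf_k\|^2/\|f_k\|^2=(k+1)/(d+2k)$. Rescale $f_k$ so that $\|Qf_k\|=1$. Then $\|Pf_k\|^2=\alpha_k$. For $\beta=xPf_k+yQf_k$, the component orthogonal to $f_k$ has squared norm $|x-y|^2\alpha_k/(1+\alpha_k)$. By (\ref{eig-l}),
\[ \langle\beta,\Lambda\beta\rangle=(d-1)r_k\big(k\alpha_k|x|^2+k|y|^2+\alpha_k|x-y|^2\big). \]
On all of $\cL_k$ the same formulas hold with $x$ and $y$ vectors of the irreducible representation. Since $r_0=1$ and $r_1=-1/(d-1)$, this proves assertions 1) to 3). Equation (\ref{eig-m}) shows that $\Lambda$ is the identity on $\cM_1$.

Let $\cL'$ be the closed sum of all $\cL_k$ and $\cM_k$ with $k\ge2$. When $k$ increases by one, the moduli of the two eigenvalues (\ref{eig-l}) are multiplied by
\[ \frac{(k+1)^2}{k(k+d-1)}\le1\qquad\text{and}\qquad\frac{(k+2)(k+d+1)}{(k+d)^2}\le1 . \]
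At $k=2$ they equal $4/d$ and $6(d+2)/(d(d+1))$, and both are less than $1/2$ for $d\ge18$. The eigenvalue (\ref{eig-m}) is smaller in modulus than the first of them. Thus $\Lambda$ is bounded and self-adjoint, with norm at most $1/2$ on $\cL'$.\qed

\end{document}
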